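# Learning Gaussian Causal Networks with Feedback and Hidden Variables from $O(d\log n)$ Observational Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Gaussian models with directed cycles are a basic description of causal systems at equilibrium. When the graph is well connected it entails no conditional independence, and the known guarantees for learning it efficiently rely on interventions. We show that for a broad class of such models observational data suffice. The graph is an arbitrary directed graph on $n$ vertices with degrees at most $d$, where $d\gtrsim\log^2 n$ and neighborhoods overlap in $O(d/\log n)$ vertices. The edge weights have order $d^{-1/2}$ and random signs. The noise variances are unknown, and any set of variables may be hidden. We give a polynomial-time algorithm that uses $O(d\log n)$ samples, reports no false arrow, and finds all observed parents of every variable that has $\Omega(d)$ of them. We also prove a matching lower bound on the sample size. For random directed graphs this gives exact recovery up to average degree of order $n/\log n$.

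## 1 Introduction

Linear structural equation models $x=Wx+\varepsilon$ are used to describe gene regulation, neural activity and markets. Such systems typically contain feedback loops, and only some of their variables are measured. A central task is to learn the directed graph of $W$ from independent observations of the equilibrium $x$.

This task is hardest for Gaussian noise, since all information then lies in a symmetric covariance matrix. In an acyclic graph, directions are read from uncovered colliders $j\to i\leftarrow k$, which are detected by a conditional independence between $j$ and $k$. Feedback removes this signal, because in a strongly connected graph two vertices with a common child are never d-separated. A random directed graph of average degree well above $\sqrt{n\log n}$ has no d-separations at all. To our knowledge, it has been open whether such networks can be learned from Gaussian observational data in polynomial time, even when every variable is observed.

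We answer this question for weights with random signs. A single collider leaves a trace that is masked by the rest of the network, but the traces of all colliders containing a given arrow can be added coherently. Our contributions are as follows:

1. We give an algorithm based on one partial covariance per ordered pair of variables. It takes $O(p^2N)$ operations for $p$ observed variables and $N$ samples.
2. We prove that $O(d\log n)$ samples suffice on every graph with small neighborhood overlaps (Theorem 1). Cycles of all lengths, unequal noise variances and hidden confounders are allowed.
3. We prove that this sample size is optimal up to a constant when $p\ge n^{\Omega(1)}$ (Theorem 2).
4. For a random directed graph of density $C\log^2 n/n\le\rho\le c/\log n$, we recover exactly the graph induced on any fixed constant fraction of the variables (Corollary 1).

Proofs not given in the main text are in Appendix B.

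**Related Work:** Constraint-based methods for cyclic models (Richardson, 1996; Mooij and Claassen, 2020) return features of a Markov equivalence class. They cannot distinguish graphs that have no separations. Score-based methods (Ghassami et al., 2020; Améndola et al., 2020; Khorasani et al., 2026) use the whole covariance matrix, but they solve nonconvex problems for which we know of no polynomial-time guarantee. Pernice and Rotter (2013) and Schiefer et al. (2018) found in simulations that directions in random recurrent networks can be estimated from covariances, and the latter attribute this to colliders.

Existing guarantees use additional structure. This may be non-Gaussian noise (Lacerda et al., 2008), interventions (Hyttinen et al., 2012; Hütter and Rigollet, 2019), time series (Matta et al., 2020), or acyclicity with conditions on the noise variances (Ghoshal and Honorio, 2018; Gao et al., 2022). The identifiability theorem of Ng et al. (2023) assumes a triangular structure.

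The closest algorithmic result is due to Abrahamsen and Rigollet (2018), who recover a Bernoulli–Gaussian matrix $A$ from samples with covariance $AA^\top$. For square $A$ their guarantee requires degree $d=O(\sqrt n)$, so that $AA^\top$ is sparse, and more than $d^2$ samples. Their matrix has no distinguished diagonal, so neither model contains the other. Our result applies when both the covariance matrix and its inverse are dense, and the graph need not be random.

Several of our tools have earlier sources. Orientation by colliders goes back to Rebane and Pearl (1987). Anandkumar et al. (2012) threshold conditional covariances to learn undirected models. Katz et al. (2019) analyze random acyclic graphs by adding a sink with fresh edges and counting the uncovered colliders at it. Lemma 4 is a quantitative counterpart for a vertex that is not a sink, proved by the cavity method of random matrix theory. Lemma 1 uses the moment comparison of Bandeira and van Handel (2016).

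## 2 Preliminaries and Definitions

### 2.1 Random Sign Model

Let $G$ be a directed graph on $[n]$ without loops. Write $\mathrm{Nb}(i)$ for the set of parents and children of $i$. We consider
$$x=Wx+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),$$
where $\Omega$ is diagonal and $W_{ij}\ne0$ exactly when $j\to i$. Fix constants $\sigma\in(0,1)$ and $\kappa\ge1$. For parameters $d\le n$ and $\mu$, we assume:

* **(A1)** $|\mathrm{Nb}(i)|\le d$ and $|\mathrm{Nb}(i)\cap \mathrm{Nb}(j)|\le\mu$ for all $i\neq j$. Every vertex lies on at most $\mu$ cycles of length two.
* **(A2)** The magnitudes of the nonzero weights are arbitrary fixed numbers with $\kappa^{-1}\le\sqrt d\,|W_{ij}|\le\kappa$. Every row and column of $W$ has Euclidean norm at most $\sigma$. The signs are independent and uniform.
* **(A3)** $\kappa^{-1}\le\Omega_{ii}\le\kappa$ for all $i$.

The signs are drawn once. We then observe independent copies of $x_S$, where $S\subseteq[n]$ is an arbitrary fixed set of size $p$. The target is the induced graph $G[S]$, that is, the direct effects among the observed variables.

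Write $R=(I-W)^{-1}$ and $\Sigma=R\Omega R^\top$. Covariances are always taken over the noise, with $W$ fixed. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.2 Deleting and Inserting a Vertex

Deleting vertices preserves (A1)–(A3). We couple a model and its submodels by using the same signs and noise.

Fix a vertex $k$, and let primes denote the model with $k$ deleted. Let $v$ and $w$ be row $k$ and column $k$ of $W$, without their $k$th entries. Then $v$, $w$ and $W'$ are independent. Suppose $R$ and $R'$ exist, and put
$$r=R'w,\qquad g=R_{kk}=(1-v^\top r)^{-1}.$$
Solving the structural equations gives
$$x_k=g\,(v^\top x'+\varepsilon_k),\qquad x_l=x'_l+r_lx_k\quad(l\ne k).\tag{1}$$
In particular $R_{lk}=g\,r_l$. For every vector $z$ with $z_k=0$,
$$\operatorname{Cov}(x_k,z^\top x)=g\,v^\top\Sigma'z+\Sigma_{kk}\,z^\top R'w.\tag{2}$$

### 2.3 Quantities of Interest

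We use $2N$ samples and set
$$L=\log n,\qquad \delta=\sqrt{\frac{\mu+L}{d}},\qquad \eta=\delta\sqrt L+\sqrt{\frac{dL}{N}}.$$
The first term of $\eta$ measures interference from the rest of the network. The second measures sampling error.

Constants $c,C$ and those in $O(\cdot)$ depend only on $\sigma$ and $\kappa$. The lemmas assume that $\eta$ is below a sufficiently small constant. Hence $d/L^2$, and with it $n$, exceeds any constant we need. "With high probability" (w.h.p.) means with probability $1-O(n^{-10})$.

## 3 Main Results

We first describe the algorithm. Let $\tau=1/(8\kappa^2)$. Let $\varphi$ be the odd function that equals $0$ on $[0,\tau]$, equals $1$ on $[2\tau,\infty)$, and is linear in between. The algorithm takes a parameter $\alpha\in(0,1]$.

1. Compute empirical covariance matrices $\hat\Sigma$ and $\tilde\Sigma$ from the two halves of the sample.
2. For each $i\in S$, put $u^i_k=d^{-1/2}\varphi(\sqrt d\,\hat\Sigma_{ik})$ for $k\in S\setminus\{i\}$. Set all other coordinates of $u^i$ to zero.
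3. For distinct $i,j\in S$, let $z$ be $u^i$ with coordinate $j$ set to zero, and compute
$$T_{ij}=\frac{\tilde\Sigma_{ij}\,(\tilde\Sigma z)_i}{\tilde\Sigma_{ii}}-(\tilde\Sigma z)_j .$$
4. Output the arrow $j\to i$ if $|T_{ij}|\ge c_0\alpha/\sqrt d$.

Thus $-T_{ij}$ estimates the partial covariance, given $x_i$, between $x_j$ and a signed sum of the other neighbors of $i$. Each vector $\tilde\Sigma u^i$ can be computed from the data in $O(pN)$ operations, so the total cost is $O(p^2N)$.

**Theorem 1.** *There are $c,c_0>0$, depending only on $\sigma$ and $\kappa$, such that the following holds. Assume (A1)–(A3) and $\eta\le c\alpha$. With probability at least $1-1/n$ over the signs and the samples, $W$ has spectral radius less than one, and:*

*a) every output arrow belongs to $G[S]$;*

*b) if $i\in S$ has at least $\alpha d$ parents in $S$, then every arrow $j\to i$ with $j\in S$ is output, and $T_{ij}$ has the sign of $W_{ij}$.*

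*In particular, if $G[S]$ has minimum in-degree at least $\alpha d$, the output is exactly $G[S]$.*

For constant $\alpha$, the hypothesis amounts to $(\mu+\log n)\log n\le c'd$ and $N\ge C'd\log n$.

The proof has three steps. a) We bound $R$ in the model and its submodels (Section 3.1). b) We show that the neighborhoods of two deleted vertices interact weakly (Section 3.2). c) We insert the two vertices again and expand their covariances (Section 3.3).

### 3.1 Stability

The matrix of absolute weights can have spectral radius of order $\sqrt d$, and $\|W\|$ can exceed one. Stability therefore depends on cancellation.

**Lemma 1.** *There is a constant $K$ such that, with probability at least $1-e^{-cd}$, the spectral radius of $W$ is less than one and $\|R\|\le K$. This needs only (A2) and $d\ge C\log n$.*

Fix $s\in(0,1/4]$ such that $\theta=(1+s)^5$ satisfies $\theta\sigma^2<1$. Call a model *good* if $|R_{kk}-1|\le s$ for all $k$, and $\|R\|\le K$ holds in the model and in each submodel with one vertex deleted.

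In the notation of Section 2.2, condition on $W'$ and $w$ with $\|R'\|\le K$. Hoeffding's inequality gives
$$\mathbb P(|v^\top r|>t)\le2e^{-ct^2d}.\tag{3}$$
By Lemma 1, (3) and a union bound, any fixed submodel is good with probability at least $1-e^{-cd}$. In a good model,
$$\|\Sigma\|\le\kappa K^2,\qquad \Sigma_{kk}\ge R_{kk}^2\Omega_{kk}\ge\frac1{2\kappa}.\tag{4}$$

### 3.2 Weak Interaction of Neighborhoods

Let $V$ be the deterministic matrix with entries $V_{kl}=W_{kl}^2$, and let $\Gamma=\sum_{m\ge0}(\theta V)^m$. All row and column sums of $\Gamma$ are $O(1)$. The next lemma applies to every submodel, with its own $V$ and $\Gamma$.

**Lemma 2.** *Let $\mathcal G$ be the event that the model is good. For all $k,l$,*
$$\mathbb E[R_{kl}^2\mathbf 1_{\mathcal G}]\le C\,\Gamma_{kl}+Ce^{-cd},\qquad \mathbb E[\Sigma_{kl}^2\mathbf 1_{\mathcal G}]\le C\,(\Gamma\Gamma^\top)_{kl}+Ce^{-cd}.$$

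Define an ideal version $\bar u^i$ of $u^i$ as follows. If $k\in S$ is joined to $i$ by exactly one arrow, put $\bar u^i_k=d^{-1/2}\operatorname{sign}(W_{ik}+W_{ki})$. Otherwise put $\bar u^i_k=0$.

**Lemma 3.** *Fix distinct $i,j\in S$, and let $R''$ and $\Sigma''$ belong to the model with both deleted. Let $J=\mathrm{Nb}(j)\setminus\{i\}$. Let $y$ be row $i$ of $W$, column $i$ of $W$, or $\bar u^i$, with coordinates $i,j$ removed. Then w.h.p.*
$$\|(My)_J\|=O(\delta)\qquad\text{for }M\in\{R'',R''^\top,\Sigma''\}.$$

### 3.3 Expansion of the Covariances

The population version of $T_{ij}$ is the linear function
$$t_{ij}(z)=\Sigma_{ij}(\Sigma z)_i/\Sigma_{ii}-(\Sigma z)_j.$$
Call a random vector $\zeta$ *admissible for $(i,j)$* if it has the following properties:

* $\zeta_j=0$, and $|\zeta_k|\le d^{-1/2}$ for all $k$.
* For $k\ne j$, we have $\zeta_k=\bar u^i_k$ unless $k$ and $i$ form a cycle of length two.
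* $\zeta$ is a function of the weights of arrows not incident to $j$ and of the noise vectors in the first half of the sample.

**Lemma 4.** *Fix distinct $i,j\in S$ and an admissible $\zeta$. Let $P_i$ be the set of observed parents of $i$ that are not children of $i$. Then w.h.p. $R_{ij}=O(d^{-1/2})$ and*
$$\Sigma_{ij}=W_{ji}\Sigma_{ii}+W_{ij}\Sigma_{jj}R_{ii}+O(\delta\sqrt{L/d}),\tag{5}$$
$$t_{ij}(\zeta)=\lambda_i\Sigma_{jj}W_{ij}+O(\delta\sqrt{L/d}).\tag{6}$$
*Here $\lambda_i$ does not depend on $j$ or $\zeta$, and $\lambda_i\ge c|P_i|/d$.*

Equation (5) mixes the two directions between $i$ and $j$, while (6) isolates one of them. We can now prove the main result.

*Proof of Theorem 1.* We work on the event that the model is stable and good. By (4) and fact (F5) of Appendix A, w.h.p. all observed entries of $\hat\Sigma-\Sigma$ are $O(\sqrt{L/N})$, which is $O(\eta/\sqrt d)$.

*The first half of the sample.* Apply Lemma 4 to all observed pairs. The observed off-diagonal entries of $R$, $\Sigma$ and $\hat\Sigma$ are then $O(d^{-1/2})$. If $i$ and $k$ are not adjacent, (5) gives $\sqrt d\,|\hat\Sigma_{ik}|\le C\eta\le\tau$. If they are joined by exactly one arrow, then $\hat\Sigma_{ik}$ has the sign of its weight, and
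$$\sqrt d\,|\hat\Sigma_{ik}|\ge\frac{3}{8\kappa^2}-C\eta\ge2\tau .$$
So $u^i_k=\bar u^i_k$ unless $k$ lies in the set $A_i$ of observed vertices that form a cycle of length two with $i$.

*Removing the dependence on $j$.* Fix $i,j$, and let $z$ be the vector in step 3. For the analysis, delete $j$ and feed the first $N$ noise vectors to the resulting model. Let $\hat\Sigma'$ be its empirical covariance matrix, taken to be zero if $I-W'$ is singular. Put $\zeta_j=0$ and
$$\zeta_k=d^{-1/2}\varphi(\sqrt d\,\hat\Sigma'_{ik})\quad\text{for }k\in A_i\setminus\{j\},$$
and put $\zeta_k=\bar u^i_k$ elsewhere. This vector is admissible.

By (1), $x'_k=x_k-r_kx_j$, where $r_k=R_{kj}/R_{jj}=O(d^{-1/2})$ for observed $k\ne j$. Hence
$$\hat\Sigma'_{ik}-\hat\Sigma_{ik}=-r_i\hat\Sigma_{jk}-r_k\hat\Sigma_{ij}+r_ir_k\hat\Sigma_{jj}=O(1/d).$$
Since $\varphi$ is Lipschitz, $z-\zeta$ has at most $\mu$ nonzero coordinates, each of size $O(1/d)$. Their coefficients in $t_{ij}$ are $\Sigma_{ij}\Sigma_{ik}/\Sigma_{ii}-\Sigma_{jk}=O(d^{-1/2})$. Therefore
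$$t_{ij}(z)-t_{ij}(\zeta)=O(\mu d^{-3/2})=O(\eta/\sqrt d).$$

*The second half of the sample.* Condition on $W$ and the first half. Since $\|z\|\le1$, the variables $x_i$, $x_j$ and $z^\top x$ have variance $O(1)$. By (F5) and (4), w.h.p. $T_{ij}=t_{ij}(z)+O(\sqrt{L/N})$. Together with (6), this gives
$$T_{ij}=\lambda_i\Sigma_{jj}W_{ij}+O(\eta/\sqrt d).\tag{7}$$
By a union bound, (7) holds for all observed pairs with probability at least $1-1/n$.

*The decision.* Suppose $i$ has at least $\alpha d$ observed parents. Since $\mu\le\delta^2d\le\alpha d/2$, we have $|P_i|\ge\alpha d/2$. For an arrow $j\to i$, the main term of (7) then has magnitude at least $2c_0\alpha/\sqrt d$, for a suitable constant $c_0$. Whenever $j\to i$ is absent, the main term is zero. Taking $c$ small makes the error less than $c_0\alpha/\sqrt d$, which proves a) and b). ∎

**Remark:** The same statistics estimate the weights. Suppose $G[S]$ has minimum in-degree at least $\alpha d$, and choose any $k\in P_i$ from the recovered graph. By (5) and (7), every arrow $j\to i$ of $G[S]$ satisfies
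$$\frac{T_{ij}\hat\Sigma_{ik}}{T_{ik}\hat\Sigma_{jj}}=W_{ij}\,\bigl(1+O(\eta/\alpha)\bigr).$$

### 3.4 Lower Bound on the Sample Size

The following bound holds around every instance.

**Theorem 2.** *Assume (A1)–(A3) with $d\ge C\log n$, and suppose $G[S]$ has $m\ge64$ arrows. Consider the $m$ models obtained by deleting one of these arrows. Any estimator that uses at most $c\,d\log m$ samples fails to recover the observed graph with probability at least $1/2$ in one of these models. This holds even if the estimator knows $\Omega$ and all weights before the deletion.*

If $G[S]$ has minimum in-degree at least $\alpha d+1$, then $m\ge p$, and all these models meet the in-degree condition of Theorem 1. So for constant $\alpha$ and $p\ge n^{\Omega(1)}$, the sample complexity of exact recovery is $\Theta(d\log n)$.

## 4 Results on Random Graphs

Let $D(n,\rho)$ be the random directed graph that contains each arrow independently with probability $\rho$.

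**Corollary 1.** *Fix $\sigma_0\in(0,1)$ and $\beta\in(0,1]$. Let $G\sim D(n,\rho)$ have weights $\pm\sigma_0/\sqrt{\rho n}$ with independent uniform signs. Assume (A3), and let $S$ be a fixed set of at least $\beta n$ vertices. There are $c,C>0$, depending only on $\sigma_0,\beta,\kappa$, such that if*
$$C\,\frac{\log^2n}{n}\le\rho\le\frac{c}{\log n},\qquad N\ge C\rho n\log n,$$
*then the algorithm outputs exactly $G[S]$ with probability $1-O(1/n)$.*

*Proof.* Fix $\gamma\in(0,1/2)$ with $\sigma:=\sigma_0\sqrt{1+\gamma}<1$. By Chernoff bounds, the following hold with probability $1-O(1/n)$. All in-degrees and out-degrees are at most $(1+\gamma)\rho n$. Every vertex has at least $\beta\rho n/2$ parents in $S$. All neighborhood overlaps, and the number of cycles of length two at each vertex, are $O(\rho^2n+L)$.

Thus (A1)–(A3) hold with $d=3\rho n$, after enlarging $\kappa$, and
$$\eta^2=O\!\left(\rho L+\frac{L^2}{\rho n}+\frac{\rho nL}{N}\right).$$
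Apply Theorem 1 with $\alpha=\beta/6$. ∎

**Remark:** If $\rho\ge C\sqrt{\log n/n}$, then with probability tending to one $G$ is strongly connected and every two vertices have a common child. Given the empty set, any two vertices are d-connected by a directed path. Given a nonempty set, they are d-connected through their common child, which is an ancestor of that set. In this range Corollary 1 therefore recovers a graph that has no d-separations.

## 5 Discussion of the Results

A cyclic linear model can be rewritten by solving the equations along a cycle for different variables (Lacerda et al., 2008). This does not conflict with exact recovery. The rewriting inverts the weights on the cycle, so the new weights have order $\sqrt d$ and violate (A2).

Random signs play the role of a faithfulness assumption. At the scale $d^{-1/2}$, the parents of a variable can account for a constant fraction of its variance, so the interactions are not negligible in total. Theorem 1 uses Gaussianity only through (F5), and hence also holds for independent centered noise with bounded sub-Gaussian norms.

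The results have three limits. First, the algorithm is given $d$, $\alpha$, $\sigma$ and $\kappa$, and the theorem does not cover $d\ll\log^2 n$. Second, our error bound for the weights retains the term $\delta\sqrt L$ as $N\to\infty$, so only the graph and the signs are recovered exactly. Third, Corollary 1 stops a logarithmic factor short of constant density. For constant $\rho>1/2$ the model has more parameters than $\Sigma$ has distinct entries.

## 6 Conclusion

We showed that Gaussian causal networks with feedback and hidden variables can be learned from observational data in polynomial time and at the optimal sample size, when the weights have random signs and neighborhoods overlap little. The method sums the weak evidence of many colliders and needs no conditional independence to hold. Exact recovery at small constant density, and efficient estimation of the weights to arbitrary precision, remain open.

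## References

* N. Abrahamsen and P. Rigollet. Sparse Gaussian ICA. arXiv:1804.00408, 2018.
* C. Améndola, P. Dettling, M. Drton, F. Onori and J. Wu. Structure learning for cyclic linear causal models. *UAI*, 2020.
* A. Anandkumar, V. Tan, F. Huang and A. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *JMLR* 13, 2012.
* Z. D. Bai and Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73, 1986.
* A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
* S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.
* M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.
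* A. Ghassami, A. Yang, N. Kiyavash and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.
* A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.
* J.-C. Hütter and P. Rigollet. Estimation rates for sparse linear cyclic causal models. arXiv:1906.03371, 2019.
* A. Hyttinen, F. Eberhardt and P. Hoyer. Learning linear cyclic causal models with latent variables. *JMLR* 13, 2012.
* D. Katz, K. Shanmugam, C. Squires and C. Uhler. Size of interventional Markov equivalence classes in random DAG models. *AISTATS*, 2019.
* S. Khorasani, A. Najar, S. Salehkaleybar and N. Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.
* G. Lacerda, P. Spirtes, J. Ramsey and P. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.
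* V. Matta, A. Santos and A. Sayed. Graph learning under partial observability. *Proc. IEEE* 108, 2020.
* J. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.
* I. Ng, Y. Zheng, X. Dong and K. Zhang. On the identifiability of sparse ICA without assuming non-Gaussianity. *NeurIPS*, 2023.
* V. Pernice and S. Rotter. Reconstruction of sparse connectivity in neural networks from spike train covariances. *J. Stat. Mech.*, 2013.
* G. Rebane and J. Pearl. The recovery of causal poly-trees from statistical data. *UAI*, 1987.
* T. Richardson. A discovery algorithm for directed cyclic graphs. *UAI*, 1996.
* J. Schiefer et al. From correlation to causation: estimating effective connectivity from zero-lag covariances of brain signals. *PLoS Comput. Biol.* 14, 2018.
* R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

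## A Probabilistic Tools

Here $\xi$ is a vector of independent uniform signs, and all constants are absolute. Facts (F1), (F2), (F4) and (F5) are standard; see Vershynin (2018).

* **(F1)** (Talagrand) If $f$ is convex and $b$-Lipschitz, then $\mathbb P(|f(\xi)-\mathbb Ef|>t)\le Ce^{-ct^2/b^2}$. The linear case is Hoeffding's inequality.
* **(F2)** (Hanson–Wright) With probability at least $1-2e^{-t}$, $|\xi^\top B\xi-\operatorname{tr}B|\le C(\sqrt t\,\|B\|_F+t\|B\|)$.
* **(F3)** (Boucheron et al., 2005, Theorem 2) Let $f^e$ be the value of $f(\xi)$ after flipping sign $e$, and let $Q=\sum_e(f-f^e)_+^2$. For $q\ge2$, $\|(f-\mathbb Ef)_+\|_{L^q}\le C\sqrt{q\,\|Q\|_{L^{q/2}}}$.
* **(F4)** (Gaussian isoperimetry) The distance from a standard Gaussian vector to a set of measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.
* **(F5)** (Bernstein) Take two centered Gaussian variables of variance at most $b$, and let $1\le t\le N$. With probability at least $1-2e^{-t}$, the average of their product over $N$ samples is within $Cb\sqrt{t/N}$ of their covariance.
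* **(F6)** (Bai and Yin, 1986) Let $Z$ be $\ell\times\ell$ with independent $\mathcal N(0,1/\ell)$ entries. For fixed $m\ge1$ and $t>0$, $\mathbb P(\|Z^m\|>m+1+t)\to0$ as $\ell\to\infty$.

## B Additional Proofs

### B.1 Proof of Lemma 1

Fix $\sigma_1\in(\sigma,1)$ and an integer $m$ with $(m+3)\sigma_1^m\le1/4$. Put
$$b=\kappa/\sqrt d,\qquad D=\sigma^2/b^2,\qquad q=\lfloor c'd\rfloor,\qquad \ell=\lceil D\rceil+mq.$$
For $c'$ small and $d$ large, $b^2\ell\le\sigma_1^2$.

Expand $\mathbb E\operatorname{tr}\big(W^m(W^m)^\top\big)^q$ over closed index sequences of length $2mq$, and group the sequences by their pattern of equal indices. A pattern contributes only if each entry of $W$ occurs an even number of times. Its distinct entries then form a connected graph on some number $k\le mq+1$ of vertices.

Keep two factors for each edge of a spanning tree of this graph, and bound the remaining factors by $b$. Sum over the labels by removing leaves one at a time. Each removal gives the squared norm of a row or a column. So the pattern contributes at most
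$$n\,\sigma^{2(k-1)}b^{2mq-2(k-1)}=nD^{k-1}b^{2mq}.$$

Now replace $W$ by an $\ell\times\ell$ matrix of independent standard Gaussians. The same pattern contributes at least $\ell(\ell-1)\cdots(\ell-k+1)\ge\ell D^{k-1}$, and every pattern contributes a nonnegative amount. With $Z$ as in (F6), it follows that
$$\mathbb E\|W^m\|^{2q}\le n\,\sigma_1^{2mq}\,\mathbb E\|Z^m\|^{2q}.\tag{8}$$

By (F6), the set $\{\|Z\|\le3,\ \|Z^m\|\le m+2\}$ has probability at least $1/2$. Let $t$ be the Frobenius distance from $Z$ to this set. Then
$$\|Z\|\le 3+t,\qquad\|Z^m\|\le m+2+(3+t)^m-3^m.$$
By (F4), $\|t\|_{L^{2mq}}\le C\sqrt{mq/\ell}$, which is as small as we wish when $c'$ is small. Hence $\|Z^m\|$ has $L^{2q}$ norm at most $m+3$, and $\|Z\|$ has $L^{2q}$ norm at most $4$.

Markov's inequality and (8) give $\mathbb P(\|W^m\|>1/2)\le n4^{-q}$. The same comparison for the first power gives $\mathbb P(\|W\|>8)\le n4^{-q}$. Outside these two events the spectral radius is less than one, and
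$$R=(I+W+\dots+W^{m-1})(I-W^m)^{-1}$$
has norm at most $K=2\cdot8^m$. Finally, $2n4^{-q}\le e^{-cd}$ when $d\ge C\log n$. ∎

### B.2 Proof of Lemma 2

Fix $l$ and $M\in\{R,\Sigma\}$. Put $h_k=0$ if $M=R$, and $h_k=|R_{lk}|$ if $M=\Sigma$. Define
$$a_k=\mathbb E[M_{kl}^2\mathbf 1_{\mathcal G}],\qquad b_k=\mathbb E[h_k^2\mathbf 1_{\mathcal G}].$$

Take $k\ne l$ and use the notation of Section 2.2. Equations (1) and (2) give
$$R_{kl}=g\,v^\top R'e_l,\qquad \Sigma_{kl}=g\,v^\top\Sigma'e_l+\Sigma_{kk}r_l.$$
For $m\ne k$, equation (1) also gives
$$R'_{ml}=R_{ml}-r_mR_{kl},\qquad \Sigma'_{ml}=\Sigma_{ml}-r_m\Sigma_{kl}-r_l\Sigma_{mk}+r_mr_l\Sigma_{kk}.$$
On $\mathcal G$ we have $\|r\|=O(1)$ and $|r_l|\le2|R_{lk}|$. In both cases, therefore,
$$M_{kl}^2\le(1+s)^3(v^\top M'e_l)^2+Ch_k^2,\qquad \sum_{m\ne k}(M'_{ml}-M_{ml})^2\le C(M_{kl}^2+h_k^2).\tag{9}$$

The event $\mathcal G'=\{\|R'\|\le K\}$ contains $\mathcal G$ and depends only on $W'$. Averaging over the signs of $v$ yields
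$$\mathbb E[(v^\top M'e_l)^2\mathbf 1_{\mathcal G}]\le\mathbb E\Big[\sum_mV_{km}M_{ml}'^2\,\mathbf 1_{\mathcal G'}\Big]\le\mathbb E\Big[\sum_mV_{km}M_{ml}'^2\,\mathbf 1_{\mathcal G}\Big]+Ce^{-cd}.$$
Since $V_{km}\le\kappa^2/d$, the second part of (9) bounds the last expectation by $(1+s)(Va)_k+C(a_k+b_k)/d$. Insert this in the first part of (9) and absorb the term $Ca_k/d$. Since also $a_l\le C$, we obtain the entrywise inequality
$$a\le\theta Va+C(e_l+b+e^{-cd}\mathbf 1).$$
The row sums of $\theta V$ are less than one, so iterating gives $a\le C\,\Gamma(e_l+b+e^{-cd}\mathbf 1)$.

For $M=R$ we have $b=0$, which proves the first bound. For $M=\Sigma$ the first bound gives $b\le C\,\Gamma^\top e_l+Ce^{-cd}\mathbf 1$. The second bound follows because $e_l\le\Gamma^\top e_l$. ∎

### B.3 Proof of Lemma 3

In this proof all matrices, and the event $\mathcal G$, belong to the model with $i$ and $j$ deleted. Let $H=\mathrm{Nb}(i)\setminus\{j\}$ and $f=\|M_{J,H}\|_F\,\mathbf 1_{\mathcal G}$.

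*The mean of $f$.* By (A1), each remaining vertex has at most $\mu$ neighbors in $H$. So all entries of $V\mathbf 1_H$ and $V^\top\mathbf 1_H$ are at most $\kappa^2\mu/d$. Consequently $\Gamma\mathbf 1_H$ and $\Gamma^\top\mathbf 1_H$ are entrywise at most $\mathbf 1_H+C(\mu/d)\mathbf 1$, and their entries sum to $O(d)$. The same holds for $J$. Since $|H\cap J|\le\mu$, the three numbers
$$\mathbf 1_J^\top\Gamma\mathbf 1_H,\qquad \mathbf 1_J^\top\Gamma^\top\mathbf 1_H,\qquad \langle\Gamma^\top\mathbf 1_J,\Gamma^\top\mathbf 1_H\rangle$$
are $O(\mu)$. Lemma 2 now gives $\mathbb Ef^2=O(\mu+1)$.

*Concentration of $f$.* Except with probability $(n^2+1)e^{-cd}$, the model is good and remains good after any single sign flip. Suppose this holds. Choose $U$ supported on $J\times H$ with $\|U\|_F\le 1$ and $\langle U,M\rangle=f$. Then $f-f^e\le\langle U,M-M^e\rangle$ for every flip $e$.

If $e$ flips $W_{kl}$, the Sherman–Morrison formula gives a scalar $t_e=O(d^{-1/2})$ such that
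$$R^e-R=t_e\,Re_ke_l^\top R,$$
$$\Sigma^e-\Sigma=t_e\,(Re_ke_l^\top\Sigma+\Sigma e_le_k^\top R^\top)+t_e^2\,\Sigma_{ll}\,Re_ke_k^\top R^\top .$$
Pairing a term that is linear in $t_e$ with $U$ or $U^\top$ gives $t_e$ times the $(k,l)$ entry of a matrix such as $R^\top UR^\top$ or $R^\top U\Sigma$. This matrix does not depend on $e$ and has Frobenius norm $O(1)$. So the squares of these terms sum to $O(1/d)$.

The quadratic term contributes $O(1/d)\,|(R^\top UR)_{kk}|$. Each $k$ occurs in at most $d$ flips, so these squares also sum to $O(1/d)$.

In the notation of (F3), we thus have $Q=O(1/d)$ outside the exceptional event, and always $Q=O(n^3)$. Take $q=10L$. Since $d/L^2$ is large,
$$\|Q\|_{L^{q/2}}\le C/d+Cn^3\big((n^2+1)e^{-cd}\big)^{2/q}=O(1/d).$$
By (F3) and Markov's inequality, w.h.p. $f\le\mathbb Ef+O(\sqrt{L/d})=O(\sqrt{\mu+1})$.

*Applying $M$ to $y$.* Condition on a good submodel that satisfies this bound. The vector $y$ is supported on $H$. Its entries have fixed magnitudes at most $\kappa/\sqrt d$, and their signs are independent of each other and of the submodel. As a function of these signs, $\|(My)_J\|$ is convex and $O(d^{-1/2})$-Lipschitz. Its mean is at most $\kappa f/\sqrt d$. By (F1), w.h.p. it is $O\big(\sqrt{(\mu+L)/d}\big)=O(\delta)$. ∎

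### B.4 Proof of Lemma 4

We may assume that the full model is good, as are the models with $i$, $j$ or both deleted. For a linear function $h$ of the noise, write $\partial_kh$ for the coefficient of $\varepsilon_k$. Let $z\in\{e_i,\zeta\}$ and $h=z^\top x$. We first prove that w.h.p.
$$\operatorname{Cov}(x_j,h)=W_{ji}\operatorname{Cov}(x_i,h)+W_{ij}\Sigma_{jj}\,\partial_ih+O(\delta\sqrt{L/d}).\tag{10}$$
One prime denotes deletion of $j$, and two primes denote deletion of $i$ and $j$. Put $h'=z^\top x'$.

*Inserting $i$.* Let $v$ and $w$ be row $i$ and column $i$ of $W'$. By (1),
$$x'_i=R'_{ii}(v^\top x''+\varepsilon_i),\qquad x'_k=x''_k+(R''w)_k\,x'_i\quad(k\ne i,j).$$
Hence $h'=\chi^\top x''+b\,\varepsilon_i$ for a scalar $b=O(1)$. Here $\chi=bv$ if $z=e_i$, and $\chi=\zeta+bv$ if $z=\zeta$. For $k\in J$ we get
$$\partial_kh'=(R''^\top\chi)_k,\qquad \operatorname{Cov}(x'_k,h')=(\Sigma''\chi)_k+(R''w)_k\operatorname{Cov}(x'_i,h').$$
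Admissibility gives $\|\zeta-\bar u^i\|\le\sqrt{(\mu+1)/d}\le\delta$. So Lemma 3 shows that w.h.p.
$$\sum_{k\in J}\Big((\partial_kh')^2+\operatorname{Cov}(x'_k,h')^2\Big)=O(\delta^2).\tag{11}$$

*Inserting $j$.* By (2),
$$\operatorname{Cov}(x_j,h)=R_{jj}\sum_{k}W_{jk}\operatorname{Cov}(x'_k,h')+\Sigma_{jj}\sum_kW_{kj}\,\partial_kh'.\tag{12}$$
Both sums run over $J\cup\{i\}$. The coefficients $\operatorname{Cov}(x'_k,h')$ and $\partial_kh'$ are independent of the signs of the arrows at $j$. By (11) and Hoeffding's inequality, w.h.p. the terms with $k\in J$ contribute $O(\delta\sqrt{L/d})$ to each sum.

In particular, the second sum is $O(d^{-1/2})$. By (1), $h-h'$ equals this sum times $x_j$. For $z=e_i$ the sum is $R_{ij}/R_{jj}$, which proves $R_{ij}=O(d^{-1/2})$. Applying the bound to both $x_i$ and $h$, we also obtain
$$\operatorname{Cov}(x'_i,h')=\operatorname{Cov}(x_i,h)+O(d^{-1/2}),\qquad \partial_ih'=\partial_ih+O(d^{-1/2}).$$
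By (3), w.h.p. $R_{jj}=1+O(\sqrt{L/d})$. Substituting these estimates in the terms $k=i$ of (12) costs $O(\sqrt L/d)$, which is within the error in (10). This proves (10), and the case $h=x_i$ is (5).

*Cancelling the reverse direction.* Now let $h=\zeta^\top x$ and $\beta=\operatorname{Cov}(x_i,h)/\Sigma_{ii}$, so that $\beta=O(1)$. The variable $\beta x_i-h$ is uncorrelated with $x_i$. The two cases of (10) therefore combine to give
$$t_{ij}(\zeta)=\operatorname{Cov}(x_j,\beta x_i-h)=W_{ij}\Sigma_{jj}\,\partial_i(\beta x_i-h)+O(\delta\sqrt{L/d}).\tag{13}$$

*Summing over the colliders at $i$.* Use Section 2.2 with $k=i$ in the full model, and write $\Sigma^\circ$ for the covariance matrix with only $i$ deleted. By (1) and (2),
$$\partial_ix_i=g,\qquad\partial_ih=g\,\zeta^\top r,\qquad\beta=g\,v^\top\Sigma^\circ\zeta/\Sigma_{ii}+\zeta^\top r.$$
It follows that
$$\partial_i(\beta x_i-h)=\frac{g^2}{\Sigma_{ii}}\,v^\top\Sigma^\circ\zeta=\frac{g^2}{\Sigma_{ii}}\,v^\top\Sigma^\circ\bar u^i+O(\delta).$$

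Given $\Sigma^\circ$, the expression $v^\top\Sigma^\circ\bar u^i$ is a quadratic form in the signs of the arrows at $i$. Its matrix has norm $O(1/d)$ and rank at most $d$, and hence Frobenius norm $O(d^{-1/2})$. The entries $v_k$ and $\bar u^i_l$ involve the same sign exactly when $k=l\in P_i$. By (F2), w.h.p.
$$\partial_i(\beta x_i-h)=\lambda_i+O(\delta),\qquad\text{where}\quad\lambda_i=\frac{g^2}{\Sigma_{ii}\sqrt d}\sum_{k\in P_i}|W_{ik}|\,\Sigma^\circ_{kk}.$$
By (A2) and (4), $\lambda_i\ge c|P_i|/d$. Substituting in (13) proves (6). ∎

### B.5 Proof of Theorem 2

Condition on the signs of $W$, and suppose $\|R\|\le K$. Let $P$ be the law of $x$. Let $P_e$ and $R_e$ be the law and the inverse matrix after deleting the arrow $e=(j\to i)$. Since $|W_{ij}|\le\kappa/\sqrt d$ and $d$ is large, $\|R_e\|\le2K$.

The vector $\Omega^{-1/2}(I-W)x$ is standard Gaussian under $P$. Under $P_e$ it has covariance $(I+\Delta)(I+\Delta)^\top$, where
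$$\Delta=-W_{ij}\,\Omega^{-1/2}e_ie_j^\top R_e\Omega^{1/2}.$$
This matrix has rank one and $\|\Delta\|_F=O(d^{-1/2})$. Therefore
$$\mathrm{KL}(P_e\,\|\,P)=\operatorname{tr}\Delta+\tfrac12\|\Delta\|_F^2-\log(1+\operatorname{tr}\Delta)=O(1/d).$$
Hiding coordinates cannot increase this divergence.

Choose $e$ uniformly among the $m$ arrows. The mutual information between $e$ and $N$ samples is at most $CN/d$. By Fano's inequality, any estimator identifies $e$ with probability at most
$$\frac{CN/d+\log2}{\log m}\le\frac13$$
when $N\le c\,d\log m$ and $m\ge64$. Recovering the observed graph identifies $e$. By Lemma 1, the signs with $\|R\|>K$ add at most $e^{-cd}\le1/6$ to the success probability. So the success probability averaged over $e$ is at most $1/2$, and the same bound holds for some $e$. ∎
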